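# A Short Proof of the Universal Growth Rate for Smooth Surrogate Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mao, Mohri and Zhong (2024) showed that the $\mathcal H$-consistency bounds of smooth margin-based, comp-sum and constrained losses grow like a square root near zero. Their proof starts from earlier closed-form expressions for these bounds and tracks a minimizer with the implicit function theorem, uniformly in an auxiliary parameter. We deduce all three cases from one elementary lemma about tangent lines. One direction takes a single explicit step in two coordinates. The other chooses the minimizer first and then writes down a distribution for which it is optimal. The proof is self-contained, and it applies both to the closed-form expressions and to the optimal bound itself. It needs positive curvature at only one point, and it shows that the optimal bound for constrained losses has a square-root rate without the additional assumption made in the original work.

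## 1 Introduction

Classifiers are evaluated with the zero-one loss but are usually trained with a surrogate, such as the logistic loss. The value of a surrogate therefore depends on how quickly a small surrogate error forces a small zero-one error.

Excess error bounds measure this for the family of all measurable functions (Zhang, 2004a,b; Bartlett et al., 2006; Steinwart, 2007). The $\mathcal H$-consistency bounds of Awasthi et al. (2022a,b) do so for a given hypothesis set $\mathcal H$. The behavior of excess error bounds near zero was studied by Mahdavi et al. (2014) and by Frongillo and Waggoner (2021). The latter proved that polyhedral surrogates have a linear rate, whereas smooth, locally strongly convex surrogates cannot improve on a square root.

Mao et al. (2024) proved that the rate is exactly a square root for smooth margin-based, comp-sum and constrained losses. Their argument has several stages. It imports a closed-form expression for each family, constructs the minimizer in that expression by the implicit function theorem, and differentiates the minimizer. In the multi-class case, it extends the implicit function theorem to compact parameter sets and estimates the minimizer uniformly from both sides. These estimates are then inserted in a Taylor formula with integral remainder. We know of no other proof of the two-sided result under their hypotheses. Can the rate be obtained without solving for a minimizer?

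**Our results.** We show that it can. In all three families, the conditional error is a weighted sum $\sum_y w_y\Phi(s_y)$, where $\Phi$ is convex and the coordinates of $s$ have a fixed total. Lemma 3 bounds the regret of such a sum in both directions.

- If the predicted label is less likely than another label by $t$, we move an amount of order $t$ between their two coordinates. This gains order $t^2$.
- For the converse, we start from a tie and shift two coordinates by $\pm u$. Weights proportional to $1/|\Phi'|$ make the shifted vector exactly optimal. The tie then has a zero-one regret $t$ of order $u$ and a surrogate regret of order at most $ut$.

The three theorems follow in a few lines each (Theorems 5, 6 and 7). We use only one-variable calculus and Jensen's inequality. No result of Mao et al. (2024), and no earlier characterization of the bounds, is assumed.

Each of the two steps has precedents, which are credited in Appendix A. All proofs are short enough to be given in full in the main text.

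## 2 Preliminaries

**Notation and definitions.** The input space is $\mathcal X$ and the labels are $1,\dots,n$, with $n\ge2$. A hypothesis $h\in\mathcal H$ assigns scores $h(x,y)$ and predicts the label $\mathsf h(x)$ with the largest score. Ties go to the highest index. For a non-negative loss $\ell$ and a vector $p$ in the probability simplex $\Delta^n$, the *conditional error* and the *conditional regret* are

$$
\mathcal C_\ell(h,x,p)=\sum_y p_y\,\ell(h,x,y),\qquad
\Delta\mathcal C_\ell(h,x,p)=\mathcal C_\ell(h,x,p)-\inf_{h'\in\mathcal H}\mathcal C_\ell(h',x,p).
$$

The target loss is $\ell_{0-1}(h,x,y)=1_{\mathsf h(x)\ne y}$.

As in Mao et al. (2024), $\mathcal H$ is *symmetric and complete* throughout, which means that at each $x$ its score vectors fill $\mathbb R^n$. For constrained losses, the scores are restricted to sum to zero, and they fill that hyperplane.

**Binary classification.** Here the labels are $\pm1$, and a real-valued $h$ predicts $+1$ when $h(x)\ge0$. The set $\mathcal H$ is *complete*: $\{h(x):h\in\mathcal H\}=\mathbb R$ for each $x$. We rename the labels $-1,+1$ as $1,2$ and use the scores $(-h(x),h(x))$, so that the notation above applies.

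**Estimation errors and minimizability gaps.** Given a distribution, let $p(x)$ be the vector of conditional label probabilities, $\mathcal E_\ell(h)$ the expected loss of $h$, and $\mathcal E^*_\ell(\mathcal H)$ its infimum over $\mathcal H$. The *minimizability gap* is $\mathcal M_\ell(\mathcal H)=\mathcal E^*_\ell(\mathcal H)-\mathbb E_x[\inf_{h\in\mathcal H}\mathcal C_\ell(h,x,p(x))]$. We abbreviate

$$
\operatorname{reg}_\ell(h)=\mathcal E_\ell(h)-\mathcal E^*_\ell(\mathcal H)+\mathcal M_\ell(\mathcal H)=\mathbb E_x\big[\Delta\mathcal C_\ell(h,x,p(x))\big].
$$

## 3 $\mathcal H$-consistency bounds

An $\mathcal H$-consistency bound is an inequality $\operatorname{reg}_{\ell_{0-1}}(h)\le\Gamma(\operatorname{reg}_\ell(h))$, valid for all $h\in\mathcal H$ and all distributions, with $\Gamma$ concave and non-decreasing. The best such bound is described by the following function.

**Definition 1 (Transformation function).** For $t\in[0,1]$, let $\mathcal T(t)$ be the infimum of $\operatorname{reg}_\ell(h)$ over all $h\in\mathcal H$ and all distributions with $\operatorname{reg}_{\ell_{0-1}}(h)=t$.

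Any transformation that is valid and tight in the sense of Mao et al. (2024, Section 3) equals $\mathcal T$. We write $g(t)=\Theta(t^2)$ if there are $c,C,t_0>0$ with $ct^2\le g(t)\le Ct^2$ for $0<t\le t_0$. A square-root growth rate means that $\mathcal T(t)=\Theta(t^2)$.

Mao et al. (2024) carry out their analysis on closed-form expressions for $\mathcal T$ taken from Awasthi et al. (2022a) and Mao et al. (2023b). We denote these expressions by $\overline{\mathcal T}$ and prove the rate for both $\overline{\mathcal T}$ and $\mathcal T$. We never need to identify the two, and Appendix B shows that they can differ. For $\mathcal T$, we use the standard reduction to a single input.

**Lemma 2.**

(a) *If $\Delta\mathcal C_\ell(h,x,p)\ge c\,(p_i-p_j)^2$ whenever $j=\mathsf h(x)$ and $p_i>p_j$, then $\mathcal T(t)\ge ct^2$ on $[0,1]$.*

(b) *If all scores of $h$ vanish at $x$ and $p_1\ge\dots\ge p_n$, then $\mathcal T(p_1-p_n)\le\Delta\mathcal C_\ell(h,x,p)$.*

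**Proof.** Every label can be predicted at $x$, so $\Delta\mathcal C_{\ell_{0-1}}(h,x,p)=\max_i p_i-p_{\mathsf h(x)}$. For (a), take expectations and use $\mathbb E[Z^2]\ge(\mathbb E Z)^2$. For (b), concentrate the distribution at $x$ with label probabilities $p$, and note that $\mathsf h(x)=n$. ∎

## 4 Weighted sums of a convex function

Let $\Phi$ be convex and twice continuously differentiable on an open interval $I$. Its graph lies above its tangent lines:

$$
\Phi(b)-\Phi(a)\ge\Phi'(a)\,(b-a)\qquad(a,b\in I).\tag{1}
$$

Let $K\subset I$ be a compact interval, possibly a single point, on which $\Phi'$ does not vanish. To $p\in\Delta^n$ we attach the weights

$$
w_y=1-p_y\ \text{ if }\Phi'>0\text{ on }K,\qquad\quad w_y=p_y\ \text{ if }\Phi'<0\text{ on }K.
$$

In both cases $0\le w_y\le1$ and

$$
(w_j-w_i)\,\Phi'(\tau)=(p_i-p_j)\,|\Phi'(\tau)|\qquad(\tau\in K).\tag{2}
$$

The regret of a vector $s\in I^n$ is

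$$
R(s,p)=\sup\Big\{\sum_y w_y\big[\Phi(s_y)-\Phi(s'_y)\big]\ :\ s'\in I^n,\ \sum_y s'_y=\sum_y s_y\Big\}.
$$

The next lemma contains all of the analysis.

**Lemma 3 (Quadratic regret).**

(a) *There is $c>0$ such that $R(s,p)\ge c\,(p_i-p_j)^2$ whenever $p_i>p_j$ and $s_i\le\tau\le s_j$ for some $\tau\in K$.*

(b) *Let $z\in K$ satisfy $\Phi''(z)>0$. There is $C>0$ such that, for every sufficiently small $t>0$, some $p\in\Delta^n$ with $p_1\ge\dots\ge p_n$ and $p_1-p_n=t$ satisfies $R((z,\dots,z),p)\le Ct^2$.*

**Proof.** (a) Let $m=\min_K|\Phi'|>0$. Choose $r>0$ with $K+[-r,r]\subset I$, and choose $M\ge m/r$ with $\Phi''\le M$ on that set. Put $t=p_i-p_j$ and $u=mt/(4M)\le r$.

Replace $s_i$ by $s_i+u$ and $s_j$ by $s_j-u$. The new values lie in $[s_i,\tau+u]$ and $[\tau-u,s_j]$, hence in $I$. By (1), then the monotonicity of $\Phi'$, and then (2) and $\Phi''\le M$,

$$
\begin{aligned}
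R(s,p)&\ge u\,\big[w_j\Phi'(s_j-u)-w_i\Phi'(s_i+u)\big]\\
&\ge u\,\big[w_j\Phi'(\tau-u)-w_i\Phi'(\tau+u)\big]
\ \ge\ u\,(mt-2Mu)=\frac{m^2t^2}{8M}.
\end{aligned}
$$

(b) For small $u\ge0$, set

$$
s^*=(z+u,\,z,\dots,z,\,z-u),\qquad w_y=\frac{\lambda}{|\Phi'(s^*_y)|},
$$

where $\lambda=\lambda(u)>0$ is the normalizing factor that makes the corresponding $p_y$ sum to one. The vector $p$ is continuous in $u$ and uniform at $u=0$, so $p\in\Delta^n$ for small $u$. Up to a common additive constant, $p_y$ equals $-\lambda/\Phi'(s^*_y)$. Hence $p_1\ge\dots\ge p_n$, and

$$
t(u):=p_1-p_n=\frac{\lambda}{\Phi'(z-u)}-\frac{\lambda}{\Phi'(z+u)}=(\kappa+o(1))\,u,
\qquad \kappa=\frac{2\lambda(0)\,\Phi''(z)}{\Phi'(z)^2}>0.
$$

Fix a small $u_0>0$ such that $t(u)\ge\kappa u/2$ on $[0,u_0]$. By continuity, $t(u)$ takes every sufficiently small positive value on this interval.

The product $w_y\Phi'(s^*_y)$ does not depend on $y$. So (1) gives $\sum_yw_y[\Phi(s'_y)-\Phi(s^*_y)]\ge0$ for every $s'$ with the same total as $s^*$; that is, $s^*$ is optimal. Using (1) at $z$, and then (2),

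$$
R((z,\dots,z),p)=\sum_yw_y\big[\Phi(z)-\Phi(s^*_y)\big]\le u\,(w_n-w_1)\,\Phi'(z)=|\Phi'(z)|\,u\,t(u)\le\frac{2|\Phi'(z)|}{\kappa}\,t(u)^2.\quad∎
$$

The closed-form expressions correspond to the case of two coordinates. The vector in (b) is then necessarily $p^t=(\frac{1+t}2,\frac{1-t}2)$, and for either sign of $\Phi'$,

$$
R((\tau,\tau),p^t)=J_\tau(t):=\sup_{u\,:\,\tau\pm u\in I}\Big\{\Phi(\tau)-\frac{1-t}2\Phi(\tau+u)-\frac{1+t}2\Phi(\tau-u)\Big\}.
$$

**Corollary 4.** *If $\Phi''(z)>0$ for some $z\in K$, then $\inf_{\tau\in K}J_\tau(t)=\Theta(t^2)$.*

**Proof.** Lemma 3(a) gives $J_\tau(t)\ge ct^2$ for all $\tau\in K$, and Lemma 3(b) gives $J_z(t)\le Ct^2$ for small $t$. ∎

## 5 Binary classification

A margin-based loss has the form $\ell(h,x,y)=\Phi(-yh(x))$, where $y=\pm1$ and $\Phi\colon\mathbb R\to\mathbb R_+$. Its closed-form expression is

$$
\overline{\mathcal T}(t)=\inf_{u\le0}f_t(u)-\inf_{u\in\mathbb R}f_t(u),\qquad f_t(u)=\frac{1-t}2\Phi(u)+\frac{1+t}2\Phi(-u).
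$$

**Theorem 5 (Two-sided bound for margin-based losses).** *Let $\Phi$ be convex and twice continuously differentiable, with $\Phi'(0)>0$ and $\Phi''(0)>0$. Then $\overline{\mathcal T}(t)=\Theta(t^2)$ and $\mathcal T(t)=\Theta(t^2)$.*

**Proof.** Take $I=\mathbb R$, $K=\{0\}$ and $z=0$. We have $\overline{\mathcal T}(t)=\inf_{u\le0}R((u,-u),p^t)$. By Lemma 3, every term of this infimum is at least $ct^2$, and the term $u=0$ is at most $Ct^2$ for small $t$.

Next, $\Delta\mathcal C_\ell(h,x,p)=R(s,p)$ with $s=(-h(x),h(x))$. If $j$ is the predicted label and $i$ is the other one, then $s_i\le0\le s_j$. Lemmas 2 and 3 now give both bounds on $\mathcal T$. ∎

This is the main result of Section 4 of Mao et al. (2024). Taking $\mathcal H$ to be all measurable functions gives the same rate for excess error bounds.

## 6 Multi-class classification

The two multi-class families differ from the binary case only in the choice of $s$, $K$ and $z$.

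### 6.1 Comp-sum losses

A comp-sum loss (Mao et al., 2023a) has the form $\ell(h,x,y)=\Phi(s_y)$, where $s_y=e^{h(x,y)}/\sum_{y'}e^{h(x,y')}$. We allow $\Phi(0)=+\infty$, so that the logistic loss $\Phi=-\log$ is included. The closed-form expression is

$$
\overline{\mathcal T}(t)=\inf_{\tau\in[\frac1n,\frac12]}\ \sup_{|u|\le\tau}\Big\{\Phi(\tau)-\frac{1-t}2\Phi(\tau+u)-\frac{1+t}2\Phi(\tau-u)\Big\}.
$$

**Theorem 6 (Two-sided bound for comp-sum losses).** *Let $\Phi$ be convex on $[0,1]$ and twice continuously differentiable on $(0,1)$, with $\Phi'(\frac12)<0$ and $\Phi''(\frac1n)>0$. Then $\overline{\mathcal T}(t)=\Theta(t^2)$ and $\mathcal T(t)=\Theta(t^2)$.*

**Proof.** Take $I=(0,1)$, $K=[\frac1n,\frac12]$ and $z=\frac1n$. By convexity, $\Phi'<0$ on $K$. The expression in braces is concave in $u$, so the endpoints $u=\pm\tau$ do not affect its supremum. Thus $\overline{\mathcal T}=\inf_{\tau\in K}J_\tau$, and Corollary 4 applies.

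The vectors $s$ range over all points of $I^n$ with total one, so $\Delta\mathcal C_\ell(h,x,p)=R(s,p)$. Zero scores give $s=(z,\dots,z)$. If $j$ is the predicted label and $i\ne j$, then $s_j\ge\frac1n$ and $s_i\le\min\{s_j,\frac12\}$. Hence $\tau=\min\{s_j,\frac12\}$ lies in $K$ and satisfies $s_i\le\tau\le s_j$. Lemmas 2 and 3 give both bounds on $\mathcal T$. ∎

Mao et al. (2024, Section 5.1) assume $\Phi'<0$ and $\Phi''>0$ on all of $(0,\frac12]$, so Theorem 6 contains their result.

### 6.2 Constrained losses

A constrained loss (Lee et al., 2004) has the form $\ell(h,x,y)=\sum_{y'\ne y}\Phi(h(x,y'))$, where $\Phi\colon\mathbb R\to\mathbb R_+$ and the scores sum to zero. Its closed-form expression is $\overline{\mathcal T}(t)=\beta\inf_{\tau\ge0}J_\tau(t/\beta)$, with $I=\mathbb R$ and $\beta=2-\frac1{n-1}$. Mao et al. (2024, Section 5.2) assume that this infimum is reached in a fixed interval $[0,A]$, and they state their theorem for the infimum over that interval.

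**Theorem 7 (Two-sided bound for constrained losses).** *Let $\Phi$ be convex and twice continuously differentiable, with $\Phi'(0)>0$ and $\Phi''(0)>0$. Then $\inf_{\tau\in[0,A]}J_\tau(t)=\Theta(t^2)$ for every $A>0$. Moreover, with no further assumption, $\mathcal T(t)=\Theta(t^2)$.*

**Proof.** Take $I=\mathbb R$, $K=[0,A]$ and $z=0$. By convexity, $\Phi'>0$ on $K$, so the first claim is Corollary 4.

With $s_y=h(x,y)$, the conditional error is $\sum_y(1-p_y)\Phi(s_y)$. Thus $\Delta\mathcal C_\ell(h,x,p)=R(s,p)$, and Lemmas 2(b) and 3(b) give the upper bound on $\mathcal T$.

For the lower bound, (1) shows that $\Phi(\tau)\to\infty$ as $\tau\to\infty$. Fix $A>0$ such that $\frac12\Phi(\tau)\ge(n-1)\Phi(0)+1$ for all $\tau>A$. Let $j$ be the predicted label and let $p_i>p_j$. Then $s_j\ge s_i$, $s_j\ge0$ and $p_j\le\frac12$. If $s_j\le A$, Lemma 3(a) applies with $\tau=s_j$. If $s_j>A$, we compare $s$ with the zero vector and use $\Phi\ge0$:

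$$
R(s,p)\ge\tfrac12\Phi(s_j)-(n-1)\Phi(0)\ge1\ge(p_i-p_j)^2.
$$

Lemma 2(a) gives $\mathcal T(t)\ge\min\{c,1\}\,t^2$. ∎

The first claim contains the theorem of Mao et al. (2024), who require $\Phi'>0$ and $\Phi''>0$ on all of $[0,\infty)$. Under their assumption on the infimum, it gives $\overline{\mathcal T}(t)=\Theta(t^2)$. The second claim shows that the optimal bound has this rate whether or not that assumption holds.

## 7 Conclusion

The square-root growth rate for all three families follows from one lemma on weighted sums of a convex function. The proof also separates the roles of the hypotheses. A non-zero slope and locally bounded curvature give $\mathcal T(t)\ge ct^2$ on all of $[0,1]$, and hence an $\mathcal H$-consistency bound with $\Gamma(\epsilon)=\sqrt{\epsilon/c}$. Positive curvature at the single point where all labels tie shows that this rate cannot be improved.

## Appendix A. Related work

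**Origin of the ingredients.** The growth-rate theorem is due to Mao et al. (2024). Lemma 2 is the usual passage between conditional and expected regret (Zhang, 2004a; Bartlett et al., 2006; Awasthi et al., 2022a).

Lemma 3(a) modifies only two coordinates. This device appears in Zhang (2004b) and underlies the bounds of Awasthi et al. (2022b) and Mao et al. (2023a,b). Our step size is chosen as in the textbook analysis of gradient descent.

In Lemma 3(b), the idea of holding a tied prediction fixed while perturbing the distribution is that of Frongillo and Waggoner (2021). They choose the distribution first and estimate the regret through local strong convexity, which gives one side of the rate. The formula that recovers probabilities from a minimizer through reciprocals of $\Phi'$ is also known. See Zhang (2004b), the inversion formula of Zou et al. (2008), and Reid and Williamson (2010) for the binary case.

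Our contribution is to use that formula to generate the extremal examples, so that no minimizer has to be located, and to arrange both directions in one lemma that covers all three families.

**Other results on rates.** Chen and Sun (2006) and Ávila Pires and Szepesvári (2016) give quantitative multi-class excess error bounds under other conditions on the loss. Nowak-Vila et al. (2019) obtain quadratic calibration bounds for surrogates that have a Bregman representation with a strongly convex potential. Bao and Takatsu (2025) prove a square-root barrier for probability estimation with a broad class of proper losses. Cao et al. (2025) and Mohri and Zhong (2026) construct smooth surrogates with linear rates, which fall outside the hypotheses above. The losses of Mohri and Zhong, for example, are affine near the tie.

## Appendix B. Comparison of $\mathcal T$ with the closed-form expression

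The following example explains why we treat $\mathcal T$ and $\overline{\mathcal T}$ separately. It is not used in any proof.

Consider the comp-sum loss with $n=3$ and $\Phi(u)=e^{-u}$, which satisfies the hypotheses of Mao et al. (2024). Taking $\tau=\frac13$ in the expression of Section 6.1 gives

$$
\overline{\mathcal T}(1)\le e^{-1/3}-e^{-2/3}<0.21.
$$

On the other hand, suppose that $\operatorname{reg}_{\ell_{0-1}}(h)=1$. Then, at almost every $x$, some label $i$ has probability one and is not predicted. This forces $s_i\le\frac12$, and the conditional regret is $\Phi(s_i)-\Phi(1)$. Therefore

$$
\mathcal T(1)\ge e^{-1/2}-e^{-1}>0.23.
$$

The closed-form expression is thus not always tight. By Theorem 6, the two functions nevertheless have the same order near zero.
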